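# Exact Lower-Order Penalties under Almost Every Linear Perturbation of the Objective

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine when the $\ell_p$-penalty function, $0<p\le1$, is exact at a local solution of an inequality constrained problem. The constraints are fixed and may be arbitrarily degenerate, and a linear term is added to the $C^2$ objective. For almost every such term, and at every local solution, we prove that the first-order necessary condition for local exactness is also sufficient and yields the least exact penalty parameter. This holds for $C^2$ constraints if $p>\frac12$, for $C^4$ constraints if $p=\frac12$, and for $C^\infty$ constraints if $p$ is rational. For these perturbations the orders have a gap: either the $\ell_1$-penalty is exact, or no order $p>\frac12$ is. For $C^4$ constraints, the least $\ell_{\frac12}$-parameter is given by a formula in gradients and Hessians. For $p=\frac1k$ the criterion can fail with $C^{2k-1}$ constraints, so $C^2$ and $C^4$ are the lowest possible integer classes for $p=1$ and $p=\frac12$.

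**Keywords:** Nonlinear programming, Lower-order penalty function, Least exact penalty parameter, Degenerate constraints, Genericity.

## 1 Introduction

We are concerned with the inequality constrained problems

$$
\min\ f_a(x):=f(x)+a^Tx\quad\text{s.t. } c_i(x)\le0,\ \ i\in\mathcal I:=\{1,\dots,m\},\tag{1}
$$

where $f\in C^2(\mathbb R^n)$ and the $c_i$ are fixed, and $a\in\mathbb R^n$ is a parameter. No constraint qualification is imposed, so equations may be included as pairs of inequalities. For $0<p\le1$, the $\ell_p$-penalty function is

$$
f_a(x)+\rho P_p(x),\qquad P_p(x):=\sum_{i\in\mathcal I}[c_i(x)]_+^p .\tag{2}
$$

It is *exact* at a local solution $\bar x$ of (1) if $\bar x$ is a local minimizer of (2) for some $\rho>0$.

Orders $p<1$ can be exact when $p=1$ is not [10, 14, 18]. Tian, Yang and Meng [17] built an interior-point method on the order $p=\frac12$. They left open how the penalty parameter should be chosen and why their method performs well on degenerate constraints, and they proposed a study of lower orders. Behind all three questions lies a more basic one: at which solutions is (2) exact, and for which $\rho$?

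The known answers are of three kinds. Exactness is equivalent to calmness of order $p$ [4, 14, 19], which is a property of perturbed problems and is as hard to verify. Hölder error bounds [9, 10, 18] and second-order sufficient conditions [7] imply exactness but are not necessary for it. Finally, exactness implies a first-order condition, which Yang and Meng [19] and Meng and Yang [11, 12] expressed through derivatives of the constraints. This condition is not sufficient in general.

We show that it is sufficient for almost every $a$. Suppose that one of the following holds:

- **(A)** $c\in C^2$ and $\frac12<p\le1$;
- **(B)** $c\in C^4$ and $p=\frac12$;
- **(C)** $c\in C^\infty$ and $p\in(0,1]$ is rational.

Then, for almost every $a$ and at every local solution of (1), the first-order condition decides exactness and gives the least exact penalty parameter (Theorem 3.1). Both depend only on $\nabla f_a$ and on the derivatives of $c$ of order at most $\lfloor1/p\rfloor$ at the solution. For such $a$ we obtain three consequences.

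- For $C^2$ constraints, the $\ell_1$-penalty is exact at every local solution that has Lagrange multipliers. At the other local solutions, no order $p>\frac12$ is exact.
- For $C^4$ constraints, the least $\ell_{\frac12}$-parameter is given by the explicit formula (10).
- For $C^4$ constraints, this number is the threshold above which the minimizers of the barrier function of [17] over a small ball around the solution become feasible in the limit.

Classical genericity theorems perturb the constraints. Clarke [3] obtained calmness for almost every right-hand side, and Spingarn and Rockafellar [16] obtained regularity and second-order sufficiency for almost every right-hand side and linear term. Generic families of constraints are studied in [6]. Such perturbations destroy the built-in degeneracy that lower-order penalties are meant to handle.

The closest earlier work is that of Bolte, Daniilidis and Lewis [2] and of Drusvyatskiy, Ioffe and Lewis [5]. For generic linear perturbations of semialgebraic problems, they show that the function grows sharply across a manifold through a minimizer and quadratically along it. We use the same picture, and for semialgebraic data statements close to ours should follow from [5]. Their arguments rest on finite stratifications. These are not available for smooth constraints, whose feasible set can be any closed set, and Example 4.3 shows that the conclusion can then fail when the smoothness is too low. We use countably many manifolds on which the active constraints need only vanish to high order. The use of Sard's theorem follows [16], and the decomposition in Lemma 3.5 adapts an idea of Morse [13].

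Section 2 recalls the necessary conditions. Section 3 proves their sufficiency and derives the consequences. Section 4 contains examples.

## 2 Notations and Necessary Conditions

### 2.1 Notations and Definitions

Let $\mathcal F$ be the feasible set of (1) and $\|\cdot\|$ the Euclidean norm. For $x\in\mathcal F$ put $I(x):=\{i\mid c_i(x)=0\}$ and

$$
\begin{aligned}
L(x)&:=\{w\mid \nabla c_i(x)^Tw\le0,\ i\in I(x)\},\\
\Lambda(x)&:=\Big\{\lambda\in\mathbb R_+^{I(x)}\ \Big|\ \sum_i\lambda_i\nabla c_i(x)=0\Big\},\\
q_i(x,w)&:=\tfrac12w^T\nabla^2c_i(x)w .
\end{aligned}
$$

The subderivative of the penalty term and its kernel are

$$
dP_p(x)(w):=\liminf_{t\downarrow0,\ w'\to w}\frac{P_p(x+tw')}{t}\in[0,\infty],\qquad K_p(x):=\{w\mid dP_p(x)(w)=0\}.
$$

The subderivative is positively homogeneous and lower semicontinuous in $w$. It is Borel measurable in $(x,w)$, because by continuity the lower limit can be taken over rational $t$ and $w'$.

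**Definition 2.1** *For $x\in\mathcal F$, the least exact penalty parameter and the first-order threshold are*

$$
\begin{aligned}
\rho^{\rm e}_p&:=\inf\{\rho>0\mid x\text{ is a local minimizer of (2)}\},\\
\rho^{\rm s}_p&:=\inf\{\rho>0\mid \nabla f_a(x)^Tw+\rho\,dP_p(x)(w)\ge0\ \text{ for all }w\},
\end{aligned}
$$

*where $\inf\emptyset=\infty$. Their dependence on $x$ and $a$ is suppressed.*

"Null" and "almost every" refer to Lebesgue measure. We use Sard's theorem [15] in the following form: the critical values of a $C^1$ map from an open subset of $\mathbb R^n$ to $\mathbb R^n$ form a null set. Such a map also sends null sets to null sets.

Almost every point of a measurable set $E\subset\mathbb R^d$ is a density point of $E$. At a density point $\bar u\in E$, every unit vector is a limit of vectors $(u_j-\bar u)/\|u_j-\bar u\|$ with $u_j\in E$ and $u_j\to\bar u$. Hence

$$
\psi\in C^s,\ \ \psi|_E=0\quad\Longrightarrow\quad\psi(u)=o(\|u-\bar u\|^s),\tag{3}
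$$

since the first nonzero homogeneous term in the Taylor polynomial of $\psi$ would vanish in every direction. For $d=0$, the single point of $\mathbb R^0$ has measure one and counts as a density point.

### 2.2 First-Order Necessary Conditions

If $x$ is a local minimizer of (2), then taking difference quotients gives $\nabla f_a(x)^Tw+\rho\,dP_p(x)(w)\ge0$ for all $w$. Thus

$$
\rho^{\rm s}_p\le\rho^{\rm e}_p .\tag{4}
$$

Moreover, $\rho_p^{\rm s}<\infty$ implies

$$
\nabla f_a(x)^Tw\ge0\qquad\text{for all }w\in K_p(x).\tag{5}
$$

The kernels in the next lemma are known from [11, 12, 19]; see also [17, Lemma 2.3]. We include the short proof.

**Lemma 2.1** *Let $c\in C^2$ and $x\in\mathcal F$.*

(a) *We have $dP_1(x)(w)=\sum_{i\in I(x)}[\nabla c_i(x)^Tw]_+$, and $K_p(x)=L(x)$ for $\frac12<p\le1$.*

(b) *We have $dP_{1/2}(x)(w)=\infty$ for $w\notin L(x)$. For $w\in L(x)$,*

$$
dP_{1/2}(x)(w)=\inf_{z\in\mathbb R^n}\sum_{i\in I(x)}\big[\nabla c_i(x)^Tz+q_i(x,w)\big]_+^{1/2}.\tag{6}
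$$

*Consequently,*

$$
K_{1/2}(x)=\Big\{w\in L(x)\ \Big|\ \sum_i\lambda_iq_i(x,w)\le0\ \text{ for all }\lambda\in\Lambda(x)\Big\}.\tag{7}
$$

(c) *If $c\in C^\infty$, then $dP_p(x)$ is unchanged when $c$ is replaced by its Taylor polynomial of degree $k=\lfloor1/p\rfloor$ at $x$.*

*Proof.* The formula for $dP_1$ follows from a first-order expansion. If $w\notin L(x)$, some active $c_i(x+tw')$ is at least a positive multiple of $t$. If $w\in L(x)$, then $P_p(x+tw)=O(t^{2p})$. This proves (a) and the first claim of (b).

For active $i$, as $t\downarrow0$ and $w'\to w$,

$$
t^{-2}c_i(x+tw')=\nabla c_i(x)^T(w'/t)+q_i(x,w)+o(1).
$$

Taking $z=w'/t$ gives "$\ge$" in (6), and taking $w'=w+tz$ gives "$\le$". By Farkas' lemma, the system $\nabla c_i(x)^Tz\le b_i$, $i\in I(x)$, is solvable if and only if $\lambda^Tb\ge0$ for all $\lambda\in\Lambda(x)$. Applying this with $b_i=\varepsilon-q_i(x,w)$ and letting $\varepsilon\downarrow0$ gives (7).

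Part (c) follows from $(k+1)p>1$ and

$$
\big|[\alpha]_+^p-[\beta]_+^p\big|\le|\alpha-\beta|^p.\tag{8}
$$

This completes the proof. ■

## 3 Exactness of Lower-Order Penalty Functions

In this section we first reduce the sufficiency of (5) to a covering property of $\mathcal F$ that does not involve the objective. We then verify this property and derive the main results.

### 3.1 A Reduction Principle

A *chart of dimension $d$* is a $C^2$ diffeomorphism $\Psi$ from an open set $U\times V\subset\mathbb R^d\times\mathbb R^{n-d}$, with $0\in V$, onto an open subset of $\mathbb R^n$. We write its argument as $(u,\nu)$ and put

$$
T_u:=D_u\Psi(u,0),\qquad N_u:=D_\nu\Psi(u,0).
$$

A $d$-dimensional submanifold of class $C^s$, $s\ge2$, is a countable union of sets $\Psi(U\times\{0\})$ with charts of class $C^s$.

**Definition 3.1** *A $p$-patch is a chart $\Psi$ together with a Borel set $E\subset U$ such that the following hold for each $\bar u\in E$ and $\bar x:=\Psi(\bar u,0)$.*

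(H1) *The point $\bar x$ is feasible, and the range of $T_{\bar u}$ lies in $K_p(\bar x)$.*

(H2) *Suppose that $\bar u$ is a density point of $E$. If $(u_j,\nu_j)\to(\bar u,0)$, $\nu_j\ne0$, $\nu_j/\|\nu_j\|\to w$ and $\|u_j-\bar u\|^2=O(\|\nu_j\|)$, then*

$$
\liminf_{j\to\infty}\frac{P_p(\Psi(u_j,\nu_j))}{\|\nu_j\|}\ge dP_p(\bar x)(N_{\bar u}w).
$$

*The patch covers the set $\Psi(E\times\{0\})$.*

The subderivative sees only displacements comparable to the distance from $\bar x$. Condition (H2) extends its lower bound to transversal displacements as small as the square of that distance.

**Proposition 3.1** *Suppose that $\mathcal F$ is covered by countably many $p$-patches. Then, for almost every $a$, the following hold at every local solution $\bar x$ of (1).*

(i) *The $\ell_p$-penalty function is exact at $\bar x$ if and only if (5) holds at $\bar x$.*

(ii) *$\rho^{\rm e}_p=\rho^{\rm s}_p$.*

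(iii) *For each $\rho>\rho_p^{\rm s}$ there is $\gamma>0$ such that, for all $x$ near $\bar x$,*

$$
f_a(x)+\rho P_p(x)\ge f_a(\bar x)+\gamma\|x-\bar x\|^2 .
$$

*Proof.* **Step 1: the exceptional set.** For a patch $(\Psi,E)$, define a $C^1$ map $A:U\times\mathbb R^{n-d}\to\mathbb R^n$ by

$$
A(u,v):=D\Psi(u,0)^{-T}\begin{pmatrix}0\\ v\end{pmatrix}-\nabla f(\Psi(u,0)).
$$

Thus $a=A(u,v)$ if and only if the gradient of $f_a\circ\Psi$ at $(u,0)$ is $(0,v)$. For $u\in E$, put $h_u(w):=dP_p(\Psi(u,0))(N_uw)$. Consider two subsets of $E\times\mathbb R^{n-d}$.

- $B_1$ consists of the pairs $(u,v)$ for which $u$ is not a density point of $E$.
- $B_2$ consists of the pairs for which $v^Tw\ge0$ whenever $h_u(w)=0$, with equality for some such $w\ne0$.

The set $B_1$ is null. The set $B_2$ is Lebesgue measurable, being the difference of two projections of Borel sets. For fixed $u$, its section lies in the boundary of the convex cone $\{v\mid v^Tw\ge0\text{ whenever }h_u(w)=0\}$. By Fubini's theorem, $B_2$ is null.

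Let $\mathcal N$ be the union, over all the patches, of $A(B_1\cup B_2)$ and the set of critical values of $A$. Then $\mathcal N$ is null.

Fix $a\notin\mathcal N$ and a local solution $\bar x$. If (5) fails, then $\rho^{\rm s}_p=\rho^{\rm e}_p=\infty$ and there is nothing more to prove. Assume (5), and write $\bar x=\Psi(\bar u,0)$ with $\bar u\in E$ for one of the patches. By (H1), $\nabla f_a(\bar x)$ is nonnegative on the range of $T_{\bar u}$, and hence vanishes on it. Therefore $a=A(\bar u,v)$ with $v:=N_{\bar u}^T\nabla f_a(\bar x)$. In particular, $(\bar u,v)$ is a regular point of $A$ outside $B_1\cup B_2$.

**Step 2: growth along the patch.** Let $g(u):=f_a(\Psi(u,0))$, so that $\nabla g(\bar u)=0$. Differentiating the identity $\nabla(f_{A(u,v)}\circ\Psi)(u,0)=(0,v)$ gives

$$
D\Psi(\bar u,0)^T\,DA(\bar u,v)\begin{pmatrix}\dot u\\ \dot v\end{pmatrix}+\nabla^2(f_a\circ\Psi)(\bar u,0)\begin{pmatrix}\dot u\\0\end{pmatrix}=\begin{pmatrix}0\\ \dot v\end{pmatrix}.
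$$

If $\nabla^2g(\bar u)\dot u=0$ for some $\dot u\neq0$, we can choose $\dot v$ so that $(\dot u,\dot v)\in\ker DA(\bar u,v)$. Hence $\nabla^2g(\bar u)$ is nonsingular.

Also, $g(u)\ge g(\bar u)$ for $u\in E$ near $\bar u$, and $\bar u$ is a density point of $E$. So $\nabla^2g(\bar u)$ is positive semidefinite, and therefore positive definite. With $r:=\|u-\bar u\|$, there is $\gamma_0>0$ such that

$$
g(u)\ge f_a(\bar x)+2\gamma_0r^2\qquad\text{for all }u\text{ near }\bar u .
$$

**Step 3: growth across the patch.** Write $h=h_{\bar u}$. By (5) and $(\bar u,v)\notin B_2$, we have $h>0$ on the compact set $\{w\mid\|w\|=1,\ v^Tw\le0\}$. By lower semicontinuity, $h$ is bounded away from zero there. Thus

$$
\hat\rho:=\sup\{-v^Tw/h(w)\mid\|w\|=1,\ v^Tw<0\}
$$

is finite, where $\sup\emptyset=0$. Definition 2.1 gives $\hat\rho\le\rho^{\rm s}_p$.

Fix $\rho>\hat\rho$. Then $v^Tw+\rho h(w)>0$ for every unit vector $w$. By lower semicontinuity, this expression is at least $3\varepsilon$ for some $\varepsilon>0$.

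Let $M\ge1$ be a Lipschitz constant of $f_a\circ\Psi$ near $(\bar u,0)$, and put $\delta:=\gamma_0/M$. By (H2) and compactness of the unit sphere,

$$
v^T\nu+\rho P_p(\Psi(u,\nu))\ge2\varepsilon\|\nu\|
$$

for all $(u,\nu)$ near $(\bar u,0)$ with $\|\nu\|>\delta r^2$. Moreover,

$$
f_a(\Psi(u,\nu))=g(u)+v^T\nu+O\big((r+\|\nu\|)\|\nu\|\big).
$$

At such points, close enough to $(\bar u,0)$, the penalty function is therefore at least $f_a(\bar x)+2\gamma_0r^2+\varepsilon\|\nu\|$. At the points with $\|\nu\|\le\delta r^2$, it is at least $g(u)-M\|\nu\|\ge f_a(\bar x)+\gamma_0r^2$.

This proves quadratic growth for every $\rho>\hat\rho$. Together with (4) it gives $\rho^{\rm e}_p\le\hat\rho\le\rho^{\rm s}_p\le\rho^{\rm e}_p$, and (i)–(iii) follow. ■

### 3.2 Construction of the Patches

Throughout this subsection, $r=\|u-\bar u\|$. For a sequence as in (H2) we write $r_j=\|u_j-\bar u\|$, $t_j=\|\nu_j\|$ and $x_j=\Psi(u_j,\nu_j)$. Thus $r_j^2=O(t_j)$.

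**Lemma 3.1** *If $c\in C^2$, then $\mathcal F$ is covered by countably many $1$-patches.*

*Proof.* Let $J\subset I\subset\mathcal I$. The points where $c_J=0$ and the gradients $\nabla c_j$, $j\in J$, are linearly independent form a $C^2$ submanifold. Cover it by countably many charts. In each chart, let $E$ consist of those $u$ for which $\Psi(u,0)$ is feasible, has active set $I$, and has active gradients of rank $|J|$. As $I$ and $J$ vary, these sets cover $\mathcal F$.

At a point of such a set, all active gradients vanish on the range of $T_{\bar u}$, which gives (H1). At a density point, (3) gives $c_i(\Psi(u,0))=o(r^2)$ for $i\in I$. Hence $c_i(x_j)/t_j\to\nabla c_i(\bar x)^TN_{\bar u}w$, and (H2) follows from Lemma 2.1(a). ■

For $p=\frac12$ we must control combinations of constraints whose first-order terms cancel. Call $C\subset I(x)$ a *circuit* at $x\in\mathcal F$ if the gradients $\nabla c_i(x)$, $i\in C$, are minimally linearly dependent and satisfy a linear relation with positive coefficients. These relations span the extreme rays of $\Lambda(x)$, and so they generate that cone.

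**Lemma 3.2** *Let $c\in C^4$ and let $C$ be a circuit at $x_0\in\mathcal F$. On a neighborhood $W$ of $x_0$ there are positive $C^3$ functions $\lambda_i$, $i\in C$, such that $g_C:=\sum_{i\in C}\lambda_ic_i$ is of class $C^4$ and has the following property. At every feasible $x\in W$ at which $C$ is a circuit,*

$$
g_C(x)=0,\qquad\nabla g_C(x)=\sum_{i\in C}\lambda_i(x)\nabla c_i(x)=0,
$$

*and*

$$
\tfrac12w^T\nabla^2g_C(x)w=\sum_{i\in C}\lambda_i(x)q_i(x,w)\qquad\text{for all }w\in L(x).\tag{9}
$$

*Proof.* Choose $i_0\in C$ and put $J=C\setminus\{i_0\}$. The gradients indexed by $J$ are independent at $x_0$. So there are local $C^4$ coordinates $(y,z)$, ranging over a box, with $y=c_J$. Write $c_{i_0}=G(y,z)$ and set

$$
\lambda_{i_0}:=1,\qquad\lambda_j:=-\int_0^1\partial_{y_j}G(sy,z)\,ds\quad(j\in J).
$$

Then $g_C=G(0,z)$, which is of class $C^4$.

At a feasible point where $C$ is a circuit, we have $y=0$ and $G=0$. The linear dependence of the gradients gives $\partial_zG=0$ there. Thus $g_C$ and $\nabla g_C$ vanish. Since $c_C=0$ at this point, $\nabla g_C=\sum_i\lambda_i\nabla c_i$. At $x_0$ this is the circuit relation, so the $\lambda_j$ are positive on a smaller neighborhood.

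Finally, $w\in L(x)$ and the positive relation force $\nabla c_i(x)^Tw=0$ for all $i\in C$. Differentiating $\sum_i\lambda_ic_i$ twice now gives (9). ■

**Lemma 3.3** *If $c\in C^4$, then $\mathcal F$ is covered by countably many $\frac12$-patches.*

*Proof.* Split $\mathcal F$ into finitely many Borel sets on which the active set $I$ and the family $\mathcal C$ of circuits are constant. Cover such a set $\mathcal F'$ by countably many open sets $W$ on which Lemma 3.2 supplies all the functions $g_C$, $C\in\mathcal C$. The $C^3$ map

$$
\Gamma:=\big(c_I,\ (\nabla g_C)_{C\in\mathcal C}\big)
$$

vanishes on $\mathcal F'\cap W$.

For each choice of $n-d$ components of $\Gamma$, the points where they vanish and have independent gradients form a $d$-dimensional $C^3$ submanifold. Cover it by countably many $C^3$ charts, and in each chart put

$$
E:=\{u\mid\Psi(u,0)\in\mathcal F'\cap W,\ \operatorname{rank}D\Gamma(\Psi(u,0))=n-d\}.
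$$

These sets cover $\mathcal F$.

For $\bar u\in E$, the range of $T_{\bar u}$ is $\ker D\Gamma(\bar x)$. A vector $\tau$ in this kernel satisfies $\nabla c_i(\bar x)^T\tau=0$ for $i\in I$, and $\nabla^2g_C(\bar x)\tau=0$ for $C\in\mathcal C$. By (9) and (7), $\tau\in K_{1/2}(\bar x)$. This is (H1).

Now let $\bar u$ be a density point of $E$. By (3),

$$
c_i(\Psi(u,0))=o(r^3)\quad(i\in I),\qquad\nabla g_C(\Psi(u,0))=o(r^3).
$$

Integrating the second estimate along the segment from $\bar u$ to $u$ gives

$$
g_C(\Psi(u,0))=o(r^4).
$$

Take a sequence as in (H2) and put $\xi=N_{\bar u}w$. We may assume that the lower limit in (H2) is finite. After passing to a subsequence, $[c_i(x_j)]_+/t_j^2\to e_i$ for $i\in I$, and the lower limit equals $\sum_{i\in I}e_i^{1/2}$.

Expand about $\Psi(u_j,0)$ and use $r_j^2=O(t_j)$. The three estimates above give

$$
\frac{c_i(x_j)}{t_j}\to\nabla c_i(\bar x)^T\xi,\qquad\frac{g_C(x_j)}{t_j^2}\to\tfrac12\xi^T\nabla^2g_C(\bar x)\xi .
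$$

The first limit shows that $\xi\in L(\bar x)$. The second limit, (9), and the inequality $g_C\le\sum_{i\in C}\lambda_i[c_i]_+$ show that

$$
\sum_{i\in C}\lambda_i(\bar x)\big(e_i-q_i(\bar x,\xi)\big)\ge0\qquad\text{for every }C\in\mathcal C.
$$

The circuits generate $\Lambda(\bar x)$. So Farkas' lemma yields $z$ with $\nabla c_i(\bar x)^Tz+q_i(\bar x,\xi)\le e_i$ for all $i\in I$. By (6), $dP_{1/2}(\bar x)(\xi)\le\sum_ie_i^{1/2}$, which is (H2). ■

For lower orders we replace the circuits by a stratification of a space of Taylor polynomials. Fix a rational $p\in(0,1]$ and let $k=\lfloor1/p\rfloor$. Let $\mathcal P_l$ be the space of polynomial maps $Q:\mathbb R^l\to\mathbb R^m$ of degree at most $k$, and put

$$
\pi(Q,\nu):=\sum_i[Q_i(\nu)]_+^p .
$$

**Lemma 3.4** *The set $\{Q\in\mathcal P_l\mid Q(0)\le0\}$ has a finite partition into $C^\infty$ submanifolds $\mathcal S$ with the following property. Suppose that $Q_j,Q\in\mathcal S$, $Q_j\to Q$, $0\ne\nu_j\to0$, $\nu_j/\|\nu_j\|\to w$, and $\pi(Q_j,\nu_j)/\|\nu_j\|\to\beta<\infty$. Then there are $0\neq\nu_j'\to0$ such that*

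$$
\frac{\nu'_j}{\|\nu'_j\|}\to w,\qquad\limsup_{j\to\infty}\frac{\pi(Q,\nu'_j)}{\|\nu'_j\|}\le\beta .
$$

*Proof.* Since $p$ is rational, the set

$$
Z:=\{(Q,t,w,\beta)\mid t>0,\ \|w\|=1,\ \pi(Q,tw)\le\beta t\}\subset\mathcal P_l\times\mathbb R^{l+2}
$$

is semialgebraic. Hardt's theorem [8], [1, Theorem 9.3.2] partitions the base into finitely many semialgebraic sets $\mathcal S$ with the following property. There is a homeomorphism of $\mathcal S\times\mathbb R^{l+2}$ which preserves the first coordinate and carries the part of $Z$ over $\mathcal S$ onto a product. The relative closure of this part of $Z$ is therefore obtained by closing each fiber.

This property survives refinement of the partition. Every semialgebraic set is a finite disjoint union of $C^\infty$ semialgebraic submanifolds [1, Chapter 9], so we may take the pieces to be such submanifolds.

Under the hypothesis, $(Q,0,w,\beta)$ lies in the closure of the part of $Z$ over $\mathcal S$. Hence $(0,w,\beta)$ lies in the closure of the fiber over $Q$, which is the assertion. ■

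**Lemma 3.5** *If $c\in C^\infty$ and $p\in(0,1]$ is rational, then $\mathcal F$ is covered by countably many $p$-patches.*

*Proof.* We show by induction on $d$ that $\mathcal F\cap\mathcal M$ has such a covering for every $d$-dimensional $C^\infty$ submanifold $\mathcal M$. The case $\mathcal M=\mathbb R^n$ is the lemma.

It suffices to treat $\mathcal M=\Psi(U\times\{0\})$ for a $C^\infty$ chart. Let $Q(u)\in\mathcal P_{n-d}$ be the Taylor polynomial of degree $k$ of $\nu\mapsto c(\Psi(u,\nu))$ at $0$. It depends smoothly on $u$. If $\Psi(u,0)$ is feasible, then $Q(u)$ lies in one of the manifolds $\mathcal S$ of Lemma 3.4.

Cover $\mathcal S$ by countably many open sets $O$ in which it is the zero set of a $C^\infty$ submersion $G$. For each of them, put $\psi:=G\circ Q$ on $Q^{-1}(O)$. Consider the points $u$ with $\Psi(u,0)\in\mathcal F$ and $Q(u)\in\mathcal S\cap O$. The map $\psi$ vanishes at all of them. Let $E$ be the Borel set of those at which every derivative of $\psi$ vanishes as well.

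At any remaining point, a nonzero partial derivative of least order shows that $\partial^\alpha\psi_i=0$ and $\nabla\partial^\alpha\psi_i\ne0$ for some $\alpha$ and $i$. These points thus lie on countably many $C^\infty$ hypersurfaces of $U$, to whose images the induction hypothesis applies. When $d=0$ there are no remaining points.

It remains to show that $(\Psi,E)$ is a $p$-patch. Let $\bar u\in E$ and choose an integer $s>2/p$. Since $G$ is a submersion and $\psi$ vanishes to infinite order at $\bar u$,

$$
\operatorname{dist}(Q(u),\mathcal S)=O(r^s).
$$

Members of $\mathcal S$ have nonpositive constant terms. Therefore $P_p(\Psi(u,0))=O(r^{sp})=o(r)$, which gives (H1).

For a sequence as in (H2), choose $Q_j\in\mathcal S$ with $\|Q_j-Q(u_j)\|=O(r_j^s)$. By Taylor's theorem and (8),

$$
P_p(x_j)=\pi(Q_j,\nu_j)+O(r_j^{sp})+O\big(t_j^{(k+1)p}\big)=\pi(Q_j,\nu_j)+o(t_j).
$$

Suppose that the lower limit in (H2) is $\beta<\infty$, and pass to a subsequence attaining it. Lemma 3.4 gives vectors $\nu'_j$ for the fixed polynomial $Q(\bar u)$. We have

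$$
P_p(\Psi(\bar u,\nu_j'))=\pi(Q(\bar u),\nu_j')+o(\|\nu_j'\|),\qquad\frac{\Psi(\bar u,\nu_j')-\bar x}{\|\nu_j'\|}\to N_{\bar u}w .
$$

Hence $dP_p(\bar x)(N_{\bar u}w)\le\beta$, which is (H2). ■

### 3.3 Main Results

**Theorem 3.1** *Let $f\in C^2$ and $c\in C^2$. There is a null set $\mathcal N\subset\mathbb R^n$, depending only on $f$ and $c$, with the following property. Let $a\notin\mathcal N$, let $\bar x$ be any local solution of (1), and suppose that $c$ and $p$ satisfy* (A), (B) *or* (C). *Then:*

(i) *the $\ell_p$-penalty function is exact at $\bar x$ if and only if $\nabla f_a(\bar x)^Tw\ge0$ for all $w\in K_p(\bar x)$;*

(ii) *the least exact penalty parameter $\rho_p^{\rm e}$ equals the first-order threshold $\rho^{\rm s}_p$;*

(iii) *for every $\rho>\rho_p^{\rm s}$, the penalty function (2) has quadratic growth at $\bar x$.*

*Proof.* For $p=1$, and in cases (B) and (C), combine Proposition 3.1 with Lemmas 3.1, 3.3 and 3.5. Only countably many orders are involved, so one null set serves for all of them.

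Let $\frac12<p<1$. By Lemma 2.1(a), condition (5) is the same for $p$ as for $1$. If it fails, both parameters are infinite. If it holds, then $f_a+\rho_1P_1$ has quadratic growth at $\bar x$ for some $\rho_1$. For each $\rho>0$ we have $\rho P_p\ge\rho_1P_1$ near $\bar x$. Hence (iii) holds and $\rho^{\rm e}_p=\rho^{\rm s}_p=0$. ■

By Lemma 2.1(c), in case (C) both exactness and the least parameter are determined by finitely many derivatives at $\bar x$. The first two cases can be made fully explicit.

**Corollary 3.1** *Let $f,c\in C^2$, let $a\notin\mathcal N$, and let $\bar x$ be a local solution of (1). The following are equivalent:*

(a) *$\bar x$ is a Karush-Kuhn-Tucker (KKT) point;*

(b) *the $\ell_1$-penalty function is exact at $\bar x$;*

(c) *the $\ell_p$-penalty function is exact at $\bar x$ for some $p\in(\frac12,1]$;*

(d) *$\bar x$ is a local minimizer of $f_a+\rho P_{1/2}$ for every $\rho>0$.*

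*In this case, $\rho_1^{\rm e}$ is the least $\ell_\infty$-norm of a Lagrange multiplier.*

*Proof.* By Farkas' lemma, (a) says that $\nabla f_a(\bar x)^Tw\ge0$ on $L(\bar x)$. So (a), (b) and (c) are equivalent by Theorem 3.1 and Lemma 2.1(a).

Statement (b) implies (d) because $P_1=o(P_{1/2})$ at $\bar x$. If (d) holds, then $\rho^{\rm s}_{1/2}=0$. Since (6) is finite on $L(\bar x)$, this gives (a).

Finally, by separation, $\nabla f_a(\bar x)^Tw+\rho\,dP_1(\bar x)(w)\ge0$ for all $w$ if and only if $-\nabla f_a(\bar x)\in\sum_{i\in I(\bar x)}[0,\rho]\nabla c_i(\bar x)$. ■

**Corollary 3.2** *Let $f\in C^2$ and $c\in C^4$, let $a\notin\mathcal N$, and let $\bar x$ be a local solution of (1). The $\ell_{\frac12}$-penalty function is exact at $\bar x$ if and only if $\nabla f_a(\bar x)^Tw\ge0$ on the cone (7). Moreover,*

$$
\rho^{\rm e}_{1/2}=\sup_{\substack{w\in L(\bar x)\\ \nabla f_a(\bar x)^Tw<0}}\ \frac{-\nabla f_a(\bar x)^Tw}{\displaystyle\inf_{z}\sum_{i\in I(\bar x)}\big[\nabla c_i(\bar x)^Tz+\tfrac12w^T\nabla^2c_i(\bar x)w\big]_+^{1/2}},\tag{10}
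$$

*where $\sup\emptyset=0$ and a zero denominator gives $\infty$.*

*Proof.* Combine Theorem 3.1 with Lemma 2.1(b). ■

**Remark 3.1** *At a feasible point, the constraint qualification of [17, Lemma 2.3(e)] says that $K_{1/2}(\bar x)=L(\bar x)$. Together with $\ell_{\frac12}$-exactness it yields the KKT conditions. For $a\notin\mathcal N$, Corollary 3.1 shows that the $\ell_1$-penalty function is then exact as well. For such $a$, the order $\frac12$ enlarges the set of exactly penalized solutions only by points without multipliers. When $c\in C^4$, Corollary 3.2 identifies these points.*

### 3.4 The Interior-Point $\ell_{\frac12}$-Penalty Problem

The method of [17] works with the barrier function

$$
\phi(x,s;\rho,\mu):=f_a(x)+\rho\sum_is_i-\mu^2\sum_i\log\big(s_i^2-c_i(x)\big)-\mu\sum_i\log s_i ,
$$

defined where $s_i>0$ and $s_i^2>c_i(x)$ for all $i$. Given a closed ball $B$, let $(x_\mu,s_\mu)$ be any minimizer of $\phi$ subject to $x\in B$. A minimizer exists because $\phi$ has compact level sets there.

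**Theorem 3.2** *Under the assumptions of Corollary 3.2, let $\rho^*$ be the number (10), and fix $\rho>0$. For every sufficiently small closed ball $B$ centered at $\bar x$, the following hold as $\mu\downarrow0$.*

(i) *If $\rho>\rho^*$, then $\|x_\mu-\bar x\|=O(\mu^{1/2})$, $\|s_\mu\|=O(\mu)$ and $[c_i(x_\mu)]_+=O(\mu^2)$ for all $i$.*

(ii) *If $\rho<\rho^*$, then $\liminf\|s_\mu\|>0$.*

*Proof.* (i) Choose $\eta>0$ with $\rho-3\eta>\rho^*$. By Theorem 3.1(iii) and $s_i\ge[c_i(x)]_+^{1/2}$, on a small ball we have

$$
f_a(x)+\rho\sum_is_i\ge f_a(\bar x)+\gamma\|x-\bar x\|^2+3\eta\sum_is_i .
$$

For small $\mu$, uniformly in $x\in B$ and $s$,

$$
\eta s_i-\mu\log s_i\ge\mu\log\tfrac1\mu-O(\mu),\qquad\eta s_i-\mu^2\log\big(s_i^2-c_i(x)\big)\ge-O(\mu^2).
$$

On the other hand, at $x=\bar x$ and $s_i=\mu$ the value of $\phi$ is at most $f_a(\bar x)+m\mu\log\frac1\mu+O(\mu)$. Comparing the two values gives

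$$
\gamma\|x_\mu-\bar x\|^2+\eta\sum_i(s_\mu)_i=O(\mu),
$$

and (i) follows.

(ii) Take $B$ so small that $\bar x$ minimizes $f_a$ on $\mathcal F\cap B$. Since $\rho<\rho_{1/2}^{\rm e}$, there is a point $(x',s')$ in the domain of $\phi$ with $x'\in B$ and $f_a(x')+\rho\sum_is_i'<f_a(\bar x)$. Hence the upper limit of the minimum values of $\phi$ is less than $f_a(\bar x)$.

If $s_\mu\to0$ along a sequence, then all accumulation points of $x_\mu$ lie in $\mathcal F\cap B$. The lower limit of the minimum values along that sequence is then at least $f_a(\bar x)$, a contradiction. ■

## 4 Examples

**Example 4.1** Let $f=0$, $c_1=x_1^2-x_2$ and $c_2=x_1^2+x_2$. The only feasible point is the origin, and $L(0)=\{w\mid w_2=0\}$. If $a_1\ne0$, there is no multiplier, and no order $p>\frac12$ is exact. For $w\in L(0)$, formula (6) gives

$$
dP_{1/2}(0)(w)=\inf_{z_2}\big([w_1^2-z_2]_+^{1/2}+[w_1^2+z_2]_+^{1/2}\big)=\sqrt2\,|w_1|.
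$$

So $\rho^{\rm e}_{1/2}=|a_1|/\sqrt2$ for almost every $a$.

**Example 4.2** *The exceptional set cannot be removed.* For an integer $N\ge2$, take $a=0$ and consider

$$
\min\ -x_2\quad\text{s.t. } x_1^2x_2\le0,\quad x_2-x_1^{2N}\le0 .
$$

The feasible set is the half-plane $x_2\le0$, and the origin is a solution and a KKT point.

For small $x_2>0$, distinguish whether or not $x_1^{2N}\le x_2/2$. In both cases $\max\{c_1,c_2\}\ge\frac12x_2^{1+1/N}$. On the curve $x_2=x_1^{2N}$ we have $P_p=x_2^{p(1+1/N)}$. Hence the $\ell_p$-penalty function is exact at the origin if and only if $p\le N/(N+1)$.

The same computation shows that the best error bound exponent of this system at the origin is $N/(N+1)$. So the gap in Corollary 3.1 does not come from a gap in the error bound exponents.

**Example 4.3** *For $p=\frac1k$, constraints of class $C^{2k-1}$ do not suffice.* Construct a Cantor set $E\subset[0,1]$ as follows. At stage $j\ge1$, remove from each of the $2^{j-1}$ remaining intervals its central open interval of length $l_j:=2^{-j}(j+1)^{-2}$. The total length removed is less than $\frac12$, so $E$ has positive measure.

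Let $\chi\in C^\infty(\mathbb R)$ be positive on $(-\frac12,\frac12)$ and zero elsewhere, with $\chi(0)=1$. On a removed interval of stage $j$ with midpoint $u_0$, put

$$
h(u):=l_j^{\,2k-1/2}\chi\Big(\frac{u-u_0}{l_j}\Big),\qquad\varphi(u):=e^{-1/l_j}\chi\Big(\frac{u-u_0}{l_j}\Big).
$$

Put $h=\varphi=0$ elsewhere. Then $\varphi\in C^\infty$ and $h\in C^{2k-1}$, and the derivatives of $h$ up to order $2k-1$ vanish on $E$. Consider

$$
\min\ \tfrac12u^2+a_1u+a_2y\quad\text{s.t. } y^k-h(u)\le0,\quad -y^k-h(u)\le0,\quad\varphi(u)\le0 .
$$

Every feasible point has $y=0$. Let $\bar u:=-a_1\in E$ and $a_2\ne0$; these parameters form a set of positive measure. Then $\bar x=(\bar u,0)$ is a global solution, and $\nabla f_a(\bar x)=(0,a_2)$. Moreover,

$$
P_{1/k}(u,y)\ge|y|-h(u)^{1/k},\qquad h(u)^{1/k}=o(|u-\bar u|).
$$

Thus $dP_{1/k}(\bar x)(w)\ge|w_2|$. So (5) holds and $\rho^{\rm s}_{1/k}\le|a_2|$.

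For each $j$, some removed interval of stage $j$ has a midpoint $u_j$ with $|u_j-\bar u|\le2^{-j}$. Put $y_j:=-\operatorname{sign}(a_2)\,h(u_j)^{1/k}$. Only the third constraint is violated at $(u_j,y_j)$, and

$$
f_a(u_j,y_j)+\rho P_{1/k}(u_j,y_j)-f_a(\bar x)\le\tfrac12\,4^{-j}-|a_2|\,l_j^{\,2-1/(2k)}+\rho\,e^{-1/(kl_j)}.
$$

Since $4^j\,l_j^{2-1/(2k)}\to\infty$, the right-hand side is negative for large $j$, whatever the value of $\rho$. Hence $\rho^{\rm e}_{1/k}=\infty$.

The cases $k=1$ and $k=2$ show that $C^2$ cannot be lowered to $C^1$ in (A), and that $C^4$ cannot be lowered to $C^3$ in (B). Letting $k$ vary shows that no finite smoothness class can replace $C^\infty$ in (C) for all orders at once.

## 5 Conclusion

Under (A), (B) or (C), and for almost every linear perturbation of the objective, local exactness of the $\ell_p$-penalty function and its least parameter are determined by a first-order condition on the penalty function. The constraints are neither perturbed nor required to be regular or analytic. Three questions remain.

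(I) For $p=\frac1k$ with $k\ge3$, we have shown that $C^\infty$ constraints suffice and that $C^{2k-1}$ constraints do not. We do not know whether $C^{2k}$ suffices.

(II) Our results are local and assume that $\bar x$ is a local solution. Theorem 3.2 concerns minimizers of the barrier function over a small ball, and we have not proved that the iterates of the method in [17] follow them.

(III) Formula (10) uses the active set and the multiplier cone $\Lambda(\bar x)$ at the solution. A practical rule for updating the penalty parameter would have to estimate these from nearby iterates.
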